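# Polynomial-Link Gaussian Multi-Index Models: Local Laws, Embedded Outliers, and Two BBP Thresholds for the Complete Hessian

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian multi-index model; block-Wishart Hessian; unbounded weights; anisotropic local law; eigenvector overlap; BBP transition.

**2020 Mathematics Subject Classification:** 60B20, 62R07, 68T07.

## Abstract

We study the complete empirical Hessian $n^{-1}\sum_\ell A_\ell\otimes x_\ell x_\ell^\top$ of a Gaussian multi-index model when the matrix weights $A_\ell$ are unbounded. Aiad proved a global law for bounded weights and left the outliers of polynomial links open. We show that, for a nondegenerate polynomial weight of degree $r$ whose leading part is not positive semidefinite, the left BBP transition splits into two transitions at $n\asymp d(\log d)^{r/2}$. Write $n/d\sim\kappa(2\theta\log d)^{r/2}$, with an explicit constant $\kappa$. For $\theta\le1/2$, the largest squared signal overlap of an eigenvector near a population outlier is $d^{2\theta-1+o(1)}$. For $1/2<\theta<1$ it tends to one, although $d^{1-\theta+o(1)}$ eigenvalues lie further left. The outlier detaches at $\theta=1$. For quadratic phase retrieval the two thresholds are $n=\frac12d\log d$ and $n=d\log d$.

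The proof replaces the bounded-weight global law by averaged and anisotropic local laws for arbitrary weights of polynomial size. At a fixed sample ratio, and assuming only a moment of some positive order, we also obtain the global law, the outliers in every spectral gap, and their overlaps. In that regime the bulk has a left edge exactly when the weights are bounded below.

## 1 Introduction

In quadratic phase retrieval, at a state orthogonal to the teacher, the lowest eigenvalue of the population Hessian is isolated and its eigenvector is the teacher. The theory for bounded weights suggests that the empirical Hessian inherits both properties together, once $n/d$ exceeds a constant. We show that for polynomial links it inherits them separately, at two larger sample sizes which can be computed exactly.

We use the setting of [1]. Let $x\sim N(0,I_d)$, $h=W^\top x\in\mathbb R^p$ and $y=\Theta^\top x\in\mathbb R^k$, where the Gram matrix $G$ of $[W,\Theta]$ is fixed and positive definite. For the loss $\frac12(\sigma(h)-g(y))^2$, the Hessian in $W$ on $n$ independent samples is

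$$H=\frac1n\sum_{\ell=1}^nA_\ell\otimes x_\ell x_\ell^\top,\qquad A=\nabla\sigma(h)\nabla\sigma(h)^\top+(\sigma(h)-g(y))\nabla^2\sigma(h).$$

Put $q=p+k$ and $D=d-q$. After a rotation, $x_\ell=(\zeta_\ell,\xi_\ell)\in\mathbb R^q\times\mathbb R^D$ and $(h_\ell,y_\ell)=G^{1/2}\zeta_\ell$. Thus $A_\ell=A(\zeta_\ell)$ is independent of $\xi_\ell$. We call $\mathbb R^p\otimes\mathbb R^q$ the signal space and $\mathbb R^p\otimes\mathbb R^D$ the bulk space, and write

$$H=\begin{pmatrix}T_n&C_n\\C_n^\top&B_n\end{pmatrix}.$$

Theorem 4.5 of [1] gives the limiting spectral distribution of $H$ for bounded weights. That paper lists as open an anisotropic local law and the removal of truncation for polynomial links.

**Contributions.** First, we prove local laws for $H$ without boundedness or stability assumptions (Theorem 3.2). Second, at fixed $n/d$ we prove the global law and the outlier equations for unbounded weights, and show that weights unbounded below leave no left edge (Theorem 4.1). Finally, we determine what replaces the left BBP transition for polynomial links. This is the main result, Theorem 5.5. It gives both thresholds and the exact decay exponent of the overlap below the first one.

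The closest outlier theorems assume bounded weights and fixed $n/d$. Ben Arous, Gheissari, Huang, and Jagannath [4] treat scalar blocks. Krzakala, Mergny, and Piccolo [13] prove the transition of the largest eigenvalue for matrix weights, and Montanari and Saeed [16] characterize the bulk edges. For scalar weights, Liao and Mahoney [14] note that unbounded weights give an unbounded bulk, and Chen and Candès [5] explain how a few large samples spoil the leading eigenvector.

The local laws of [11, 15] concern regular spectral domains, and the optimal-scale Kronecker law in [2] assumes a bounded, stable Dyson solution. We need energies at which the density is a negative power of $d$. Our proof uses the method of characteristics [10, 17], which is applied to log-determinants in [6] and to a covariance linearization in [15].

Throughout, $z=E+i\eta$ with $\eta>0$ unless stated otherwise, and $\operatorname{tr}$ is the unnormalized trace of a matrix of fixed size. The constant $C$ may change from line to line.

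## 2 Dyson Equation for Unbounded Weights

Let $\mathfrak h$ be the set of complex symmetric $p\times p$ matrices with positive definite imaginary part. For $A\in\mathrm{Sym}_p$ and $U\in\mathfrak h$, put $m_A(U)=A(I+UA)^{-1}$. For invertible $A$ this equals $(A^{-1}+U)^{-1}$. By continuity, every $A$ therefore satisfies

$$\begin{gathered}\|m_A(U)\|\le\|(\Im U)^{-1}\|,\qquad-\Im m_A(U)=m_A(U)(\Im U)m_A(U)^*,\\ m_A(U')-m_A(U)=m_A(U)(U-U')m_A(U').\end{gathered}\tag{2.1}$$

Let $c>0$, and let $\nu$ be any probability law on $\mathrm{Sym}_p$. For $Z=(Z_1,Z_2)\in\mathfrak h^2$ write $Y_j=\Im Z_j$.

**Lemma 2.1** (Regularized equation). *For $t\in[0,1]$ and $Z\in\mathfrak h^2$, the system*

$$s_1=-c(Z_1+ts_2)^{-1},\qquad s_2=-\int m_A(Z_2+ts_1)\,\nu(\mathrm dA)\tag{2.2}$$

*has a unique solution with $s_1\in\mathfrak h$. It is analytic in $(t,Z)$, and satisfies $\|s_1\|\le c\|Y_1^{-1}\|$, $\|s_2\|\le\|Y_2^{-1}\|$ and $\Im s_2\succeq0$.*

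*Proof.* We argue as in [9]. Eliminating $s_2$ gives a holomorphic self-map of $\mathfrak h$. By (2.1), the matrix being inverted has imaginary part at least $Y_1$ and norm at most $\|Z_1\|+\|Y_2^{-1}\|$. Hence the image lies in a compact subset of $\mathfrak h$.

The Earle–Hamilton theorem [7] states that a holomorphic map of a bounded domain strictly into itself has a unique fixed point, which is the limit of its iterates. Apply it to the intersection of $\mathfrak h$ with any large ball. On that domain the bounds persist under small complex changes of $(t,Z)$. The fixed point is thus a bounded limit of holomorphic functions of $(t,Z)$. The stated inequalities follow from (2.1) and (2.2). □

**Proposition 2.2** (Dyson equation without moments). *For each $z\in\mathbb C_+$ there is a unique $S=S(z)\in\mathfrak h$ with*

$$S=(\Sigma-z)^{-1},\qquad\Sigma=\int m_A(cS)\,\nu(\mathrm dA).\tag{2.3}$$

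*It is the Stieltjes transform of a positive matrix measure of total mass $I_p$, and it is continuous in $(c,\nu)$ for weak convergence. With $m=m_A(cS)$ and $Y=\Im S$,*

$$Y=S\Big(\eta I+c\int mYm^*\,\mathrm d\nu\Big)S^*.\tag{2.4}$$

We write $\mu$ for the probability measure with Stieltjes transform $p^{-1}\operatorname{tr}S$.

*Proof.* Taking imaginary parts in (2.3) gives (2.4). Two solutions satisfy $S-S'=c\int Sm(S-S')m'S'\,\mathrm d\nu$. By (2.4) and its transpose,

$$c\int(Sm)Y(Sm)^*\,\mathrm d\nu\prec Y,\qquad c\int(m'S')^*Y'(m'S')\,\mathrm d\nu\prec Y'.$$

Cauchy–Schwarz then bounds $\|Y^{-1/2}(S-S')Y'^{-1/2}\|$ by a factor less than one times itself. Hence $S=S'$.

Now let $(c_j,\nu_j)\to(c,\nu)$ and $0\le\delta_j\to0$. Suppose that holomorphic functions $S_j:\mathbb C_+\to\mathfrak h$ solve (2.3) with $\Sigma=\int m_A(i\delta_j+c_jS_j)\,\mathrm d\nu_j$. They are bounded by $1/\eta$, so they form a normal family.

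Fix $\beta\in(0,1/2)$ and take $z=i\eta$. If $\|S-i\eta^{-1}I\|\le\beta/\eta$ and $\delta_j\le c_j/(2\eta)$, then

$$\|m_A(i\delta_j+c_jS)\|\le\min(8\|A\|,2\eta/c_j).$$

Here we use a Neumann series when $\|A\|\le\eta/(4c_j)$, and (2.1) otherwise. By tightness, the $\nu_j$-integral of this bound is $o(\eta)$, uniformly in $j$. For large $\eta$ and then large $j$, the fixed-point map therefore preserves this ball. By Brouwer's theorem and uniqueness, the ball contains $S_j(i\eta)$.

Every subsequential limit consequently satisfies $i\eta S(i\eta)\to-I$. It is then the Stieltjes transform of a matrix measure of mass $I$, takes values in $\mathfrak h$, and solves (2.3) by (2.1). Taking $(c_j,\nu_j)=(c,\nu)$ and $\delta_j>0$, with Lemma 2.1, proves existence. Taking $\delta_j=0$ then proves continuity. □

## 3 Empirical Hessian and Local Law

In this section $A_\ell$ and $\zeta_\ell$ are deterministic, $c=D/n$, and $\nu=\nu_n$ is the empirical law of the $A_\ell$. No relation between $n$ and $D$ is assumed. Constants depend only on $p$, $q$ and a fixed $\gamma>0$.

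We use the following form of the Schwarz lemma. If $\varphi$ is holomorphic on the unit disc and $\Im\varphi\ge0$, then

$$|\varphi(w)-\varphi(0)|\le4|w|\,\Im\varphi(0)\qquad(|w|\le1/2).\tag{3.1}$$

Let $X_t$ be an $n\times D$ matrix of independent Brownian motions of variance $t/n$, so that $X_1$ has rows $\xi_\ell^\top/\sqrt n$. Put $\mathbf X_t=I_p\otimes X_t$ and $\mathcal A=\sum_\ell A_\ell\otimes e_\ell e_\ell^\top$. Suppose for now that $\mathcal A$ is invertible. For $Z\in\mathfrak h^2$ define

$$\mathcal L_t(Z)=\begin{pmatrix}-Z_1\otimes I_D&\mathbf X_t^\top\\\mathbf X_t&-\mathcal A^{-1}-Z_2\otimes I_n\end{pmatrix},\qquad\mathcal G=\mathcal L^{-1},\qquad\mathcal Y=-\Im\mathcal L.$$

Then

$$\Im\mathcal G=\mathcal G\mathcal Y\mathcal G^*,\qquad\|\mathcal Y^{1/2}\mathcal G\mathcal Y^{1/2}\|\le1.\tag{3.2}$$

Regard $\mathcal G$ as an array of $p\times p$ blocks, indexed by coordinates $i\in[D]$ and samples $\ell\in[n]$. Set $\hat s_1=n^{-1}\sum_i\mathcal G_{ii}$ and $\hat s_2=n^{-1}\sum_\ell\mathcal G_{\ell\ell}$. These lie in $\mathfrak h$ and obey the same norm bounds as $s_1,s_2$. Let

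$$\mathcal Z_N=\{Z\in\mathfrak h^2:\ \|Z_j\|\le N,\ Y_j\succeq N^{-1}I\ \text{for }j=1,2\}.$$

**Proposition 3.1** (Partial traces). *Let $N\ge n+D$. With probability at least $1-N^{-\gamma}$, for all $t\in[0,1]$, $Z\in\mathcal Z_N$ and $j=1,2$,*

$$\|Y_j^{1/2}(\hat s_j-s_j)Y_j^{1/2}\|\le\frac{C\log N}{n}.\tag{3.3}$$

*Proof.* With principal logarithms, let $F_t(Z)=\operatorname{Tr}\log(-\mathcal L_t(Z))$ and

$$f_t(Z)=D\operatorname{tr}\log(Z_1+ts_2)+\sum_\ell\operatorname{tr}\log(A_\ell^{-1}+Z_2+ts_1)+nt\operatorname{tr}(s_1s_2).$$

By (2.2), this expression is stationary in $(s_1,s_2)$. Hence $\nabla_{Z_j}f=-ns_j$ and $\partial_tf=-n\operatorname{tr}(s_1s_2)$. Also $F_0=f_0$ and $\nabla_{Z_j}F=-n\hat s_j$. At fixed $Z$, Itô's formula gives

$$\mathrm dF=2\sum_{\ell,i}\operatorname{tr}(\mathcal G_{\ell i})\,\mathrm dX_{\ell i}-n\operatorname{tr}(\hat s_1\hat s_2)\,\mathrm dt-\frac1n\sum_{\ell,i}\operatorname{tr}(\mathcal G_{\ell i}^2)\,\mathrm dt.$$

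As in the classical uniqueness argument for quadratic Hamilton–Jacobi equations, we move $Z$ with the average of the two velocities:

$$\dot Z_j=-b_j,\qquad b_1=\tfrac12(\hat s_2+s_2),\qquad b_2=\tfrac12(\hat s_1+s_1).\tag{3.4}$$

We have $\operatorname{tr}(\hat s_1\hat s_2-s_1s_2)=\operatorname{tr}((\hat s_1-s_1)b_1+(\hat s_2-s_2)b_2)$. The terms of order $n$ therefore cancel exactly along (3.4), leaving

$$\mathrm d(F-f)=2\sum_{\ell,i}\operatorname{tr}(\mathcal G_{\ell i})\,\mathrm dX_{\ell i}-\frac1n\sum_{\ell,i}\operatorname{tr}(\mathcal G_{\ell i}^2)\,\mathrm dt.\tag{3.5}$$

Put $a_t=\sum_j\operatorname{tr}(Y_j^{-1}\Im b_j)=-\frac{\mathrm d}{\mathrm dt}\log(\det Y_1\det Y_2)$. By (3.2), $\sum_{\ell,i}\mathcal G_{\ell i}Y_1\mathcal G_{\ell i}^*\preceq n\Im\hat s_2$. Thus

$$\frac1n\sum_{\ell,i}\|Y_1^{-1/2}\mathcal G_{\ell i}Y_1^{1/2}\|_{\mathrm F}^2\le\operatorname{tr}(Y_1^{-1}\Im\hat s_2)\le2a_t.$$

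Traces are invariant under conjugation. So the drift in (3.5) is at most $2a_t$ in modulus, and the quadratic variation grows at rate at most $8pa_t$.

Start (3.4) from a deterministic point and stop it on leaving $\mathcal Z_{5N^2}$. This path is adapted, and $\int a_t\,\mathrm dt\le C\log N$. Take an $N^{-C_1}$-net of $\mathcal Z_{2N^2}$, whose size is polynomial in $N$. By the exponential martingale inequality, with probability at least $1-N^{-\gamma}$ we have $|F-f|\le C\log N$ along all stopped paths started from the net.

Now fix any terminal pair $(t,Z)\in[0,1]\times\mathcal Z_N$ and solve (3.4) backward, pathwise. The imaginary parts increase, so $\|b_j\|\le N^2$ and the solution stays in $\mathcal Z_{2N^2}$ down to time zero. Let $Z'$ be the forward path from the nearest net point, and set

$$\delta_s=\max_j\ \sup_{v\in\mathbb R^p\setminus\{0\}}\frac{|v^\top(Z_j'(s)-Z_j(s))v|}{v^\top Y_j(s)v}.$$

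While $\delta_s\le1/2$, the path $Z'$ lies in $\mathcal Z_{4N^2}$ and is not stopped. Applying (3.1) to $w\mapsto v^\top b_j(Z+w(Z'-Z)/\delta_s)v$ gives

$$|v^\top(b_j(Z')-b_j(Z))v|\le4\delta_s\,v^\top\Im b_j(Z)v.$$

Since $v^\top\Im b_jv\le a_s\,v^\top Y_jv$, differentiating the quotient yields $\delta_s\le\delta_0+5\int_0^sa\delta$. By Gronwall's inequality, $\delta_s\le N^{C-C_1}$, with $C$ independent of $C_1$. The gradient of $F-f$ is at most $N^C$ on the convex set $\mathcal Z_{5N^2}$. For large $C_1$ we conclude that

$$\sup_{t\in[0,1],\,Z\in\mathcal Z_N}|F_t(Z)-f_t(Z)|\le C\log N.$$

Use this bound with $2N$ in place of $N$. For a real unit vector $v$, apply Cauchy's estimate along $Z_j+wY_j^{1/2}vv^\top Y_j^{1/2}$, $|w|\le1/2$. It gives $n|v^\top Y_j^{1/2}(\hat s_j-s_j)Y_j^{1/2}v|\le C\log N$. The matrix is symmetric, so (3.3) follows. □

Let $S_n$ solve (2.3) for $(D/n,\nu_n)$, and define

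$$K_n(z)=\frac1n\sum_\ell m_{A_\ell}(cS_n(z))\otimes\zeta_\ell\zeta_\ell^\top,\qquad\Pi_n(z)=(K_n(z)-z)^{-1}\oplus(S_n(z)\otimes I_D).$$

**Theorem 3.2** (Local law for the complete Hessian). *Let $N\ge n+d$. Let $A_\ell\in\mathrm{Sym}_p$ and $\zeta_\ell\in\mathbb R^q$ be arbitrary, of norm at most $N$, and fix $u\in\mathbb R^{pd}$. With probability at least $1-CN^{-\gamma}$, the following hold for all $z$ with $|z|\le N$ and $\eta\ge1/N$. First,*

$$|\operatorname{Tr}(H-z)^{-1}-d\operatorname{tr}S_n(z)|\le\frac{C\log N}{\eta}.\tag{3.6}$$

*Second, if $\psi:=\log N\big/\sqrt{D\eta\,\lambda_{\min}(\Im S_n(z))}\le1/C$, then*

$$\big|u^\top\big((H-z)^{-1}-\Pi_n(z)\big)u\big|\le C\psi\,u^\top\Im\Pi_n(z)u.\tag{3.7}$$

*Proof.* It suffices to treat one $z$, with arbitrary $\gamma$. Indeed $\psi\ge\log N/\sqrt N$, so (3.1) extends both estimates from an $N^{-5}$-net. At fixed $z$ all quantities are continuous in the weights, so we may assume that the weights are invertible. Take $\|u\|=1$.

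At $z_0=8iN^2$ we have $\|cS_n\|\le1/(8N)$, and hence $\|S_n^{-1}\|\le10N^2$. By (2.4) and Harnack's inequality, $\Im S_n(z)\succeq N^{-C}I$. Thus $s_1=cS_n(z)$ and $s_2=-\Sigma(z)$ have norm at most $N^C$. Also $\Im\Pi_n\succeq\eta\Pi_n\Pi_n^*\succeq N^{-C}I$.

Follow the deterministic path

$$Z_1(t)=z+(1-t)s_2,\qquad Z_2(t)=(1-t)s_1.$$

Along it, the solution of (2.2) is constantly $(s_1,s_2)$. Let $J$ have rows $\zeta_\ell^\top/\sqrt n$, put $\mathbf J=I_p\otimes J$, and define

$$\widetilde{\mathcal G}_t=\begin{pmatrix}-z&0&\mathbf J^\top\\0&-Z_1(t)\otimes I&\mathbf X_t^\top\\\mathbf J&\mathbf X_t&-\mathcal A^{-1}-Z_2(t)\otimes I\end{pmatrix}^{-1}.$$

By Schur complements, its upper-left $pd\times pd$ block is $\Pi_n(z)$ at $t=0$ and $(H-z)^{-1}$ at $t=1$. For $t<1$ it satisfies (3.2) with $\widetilde{\mathcal Y}=\eta I\oplus\mathcal Y$.

Put $t_*=1-N^{-C_0}$. Outside an event of probability $2e^{-N}$, we have $\|X_1\|\le3N$ and $\|X_1-X_{t_*}\|\le3N\sqrt{1-t_*}$. Block inversion expresses $\widetilde{\mathcal G}_1$ through $\mathcal A,\mathbf J,\mathbf X_1$ and $(H-z)^{-1}$, so $\|\widetilde{\mathcal G}_1\|\le N^C$. For large $C_0$, the difference $\widetilde{\mathcal G}_1-\widetilde{\mathcal G}_{t_*}$ is then smaller than any prescribed power of $1/N$. It is therefore enough to prove the estimates at time $t_*$.

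The bulk-and-sample part of $\widetilde{\mathcal G}_t$ differs from $\mathcal G$ by a matrix of rank at most $pq$. By (3.2), this changes the left side of (3.3) by at most $2pq/n$. Apply Proposition 3.1 with a large power of $N$. On its event, the partial traces $\tilde s_j$ of $\widetilde{\mathcal G}_t$ satisfy (3.3) for all $t\le t_*$. Since $Y_1\succeq\eta I$ and the signal coordinates contribute $O(1/\eta)$ to the trace, (3.6) follows.

For (3.7), extend $u$ by zeros and put $w=\widetilde{\mathcal G}_tu$ and $\phi_t=u^\top w$. Then $\Im\phi_t=w^*\widetilde{\mathcal Y}w$. Itô's formula gives

$$\mathrm d\phi_t=-2\sum_{\ell,i}w_\ell^\top w_i\,\mathrm dX_{\ell i}+w^\top\mathcal Ew\,\mathrm dt,$$

where the nonzero blocks of $\mathcal E$ are

$$\mathcal E_{ii}=\tilde s_2-s_2,\qquad\mathcal E_{\ell\ell}=\tilde s_1-s_1,\qquad\mathcal E_{\ell i}=n^{-1}\widetilde{\mathcal G}_{i\ell},\qquad\mathcal E_{i\ell}=n^{-1}\widetilde{\mathcal G}_{\ell i}.$$

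Let $\chi_t=n^{-1}\|Y_1^{-1}\|\|Y_2^{-1}\|$. Then $\chi_t\le\psi^2/((1-t)\log^2N)$, so $\int_0^{t_*}\chi_t\,\mathrm dt\le C\psi^2/\log N$.

Transposing an array of $p\times p$ blocks, without transposing the blocks, increases its norm by a factor at most $p$. Hence (3.2) and (3.3) give

$$\|\widetilde{\mathcal Y}^{-1/2}\mathcal E\widetilde{\mathcal Y}^{-1/2}\|\le C\chi_t\log N.$$

The drift of $\phi$ is thus at most $C\chi_t\log N\,\Im\phi_t$. Its quadratic variation grows at rate at most

$$\frac4n\sum_\ell\|w_\ell\|^2\sum_i\|w_i\|^2\le\chi_t(\Im\phi_t)^2.$$

Stop when $|\phi_t-\phi_0|=\Im\phi_0$. With probability at least $1-CN^{-\gamma}$, the exponential martingale inequality gives $|\phi_t-\phi_0|\le C(\psi+\psi^2)\Im\phi_0$ up to that time or $t_*$, whichever comes first. For small $\psi$ the process is therefore not stopped before $t_*$. This proves (3.7). □

By Proposition 2.2, (3.6) at fixed $z$ contains the global law of [1, Theorem 4.5].

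## 4 Outliers at Fixed Sample Ratio

Return to Gaussian $\zeta_\ell$ and $A_\ell=A(\zeta_\ell)$. Suppose that $D/n\to c\in(0,\infty)$. Let $S$ and $\mu$ correspond to $c$ and the law $\nu$ of $A(\zeta)$, and put

$$K(z)=\mathbb E\big[m_A(cS(z))\otimes\zeta\zeta^\top\big].$$

We use two published facts. Let $L=L_0+\sum_ag_aL_a$ be a self-adjoint matrix of size $M\ge2$, with independent standard Gaussian $g_a$. Let $L_{\rm free}$ be obtained by replacing the $g_a$ with free semicircular elements.

- By [3, Theorem 2.1 of the arXiv version], with probability at least $1-e^{-t^2}$ the spectrum of $L$ lies within $C(v^{1/2}\|\sum_aL_a^2\|^{1/4}(\log M)^{3/4}+vt)$ of that of $L_{\rm free}$. Here $v^2$ is the norm of the covariance matrix of the entries, and $C$ is universal.
- By [8, 9], the matrix Stieltjes transform of $L_{\rm free}$ at $w\in\mathbb C_+$ is the unique solution with positive definite imaginary part of $\mathbf M=(L_0-w-\sum_aL_a\mathbf ML_a)^{-1}$.

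Free comparison followed by a Schur complement is also the plan of [13]. The additional point here is that $m_A(cS(z))$ is bounded uniformly in $A$ off the support, even though $A$ is unbounded.

**Theorem 4.1** (Bulk and outliers without truncation). *Suppose that $\mathbb E\|A\|^\varepsilon<\infty$ for some $\varepsilon>0$.*

*(a) The empirical spectral distribution of $H$ converges almost surely to $\mu$.*

*(b) The support of $\mu$ is bounded below if and only if $A$ is essentially bounded below.*

*(c) The function $K$ extends holomorphically to $\mathbb C\setminus\operatorname{supp}\mu$. Let $\mathcal I$ be a compact interval disjoint from $\operatorname{supp}\mu$ whose endpoints are not roots of $\det(K(x)-x)$. For each root $x\in\mathcal I$, let the columns of $U_x$ be an orthonormal basis of $\ker(K(x)-x)$. Almost surely, for large $n$, the matrix $H$ has exactly $\sum_x\operatorname{rank}U_x$ eigenvalues in $\mathcal I$. The signal block of their spectral projector converges almost surely to*

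$$\sum_xU_x\big(U_x^\top(I-K'(x))U_x\big)^{-1}U_x^\top.$$

*Proof.* Condition on the $\zeta_\ell$. By Borel–Cantelli, Theorem 3.2 applies for all large $n$ with $N$ a fixed power of $n$. Also $\nu_n\to\nu$ almost surely. Proposition 2.2 and (3.6) give (a).

*Effective weights.* Let $\mathcal U$ be an open interval disjoint from $\operatorname{supp}\mu$. If the representing measure of a matrix Herglotz function $\varphi$ vanishes on $\mathcal U$, the Nevanlinna representation gives

$$\|\varphi(z)\|\le C\|\varphi(i)\|\quad\text{on each compact subset of }(\mathbb C\setminus\mathbb R)\cup\mathcal U,\tag{4.1}$$

with $C$ independent of $\varphi$.

Let $\omega_A$ be the representing measure of $-m_A(cS(z))$. Then $\omega=\int\omega_A\,\mathrm d\nu$ is that of $-\Sigma=-z-S^{-1}$. On $\mathcal U$ the function $S$ is real and analytic, so $\omega$ is carried there by the isolated zeros $x$ of $\det S$. Since $S\Sigma=I+zS$ has no pole, $S(x)\omega(\{x\})=0$. By positivity, the same two statements hold for $\omega_A$, for almost every $A$.

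Taking residues in $(I+cAS)m_A(cS)=A$ gives $(I+cAS(x))\omega_A(\{x\})=0$. Hence $\omega_A(\mathcal U)=0$. By (2.1) and (4.1), $m_A(cS(z))$ extends across $\mathcal U$, with local bounds independent of $A$. So $K$ and $\Sigma$ extend as well. The identities $(I+cSA)(I-cSm_A)=I$ and $S(\Sigma-z)=I$ show that $I+cS(x)A$ and $S(x)$ are invertible on $\mathcal U$.

*Part (b).* If $A\succeq-CI$, then $H\succeq-CI_p\otimes n^{-1}\sum_\ell x_\ell x_\ell^\top$, so $\operatorname{supp}\mu$ is bounded below. Conversely, suppose that $(-\infty,x_0]$ misses the support. On this half-line $S(x)\succ0$. The symmetric matrix $I+cS^{1/2}AS^{1/2}$ is invertible there and tends to $I$ at $-\infty$. It is therefore positive definite at $x_0$, which means $A\succ-(cS(x_0))^{-1}$.

*No bulk eigenvalues in a gap.* Fix $x\in\mathcal U$ and put $s_0=cS(x)$. The formula $m_A(s)=m_A(s_0)(I+(s-s_0)m_A(s_0))^{-1}$ shows that $m_A$ is uniformly bounded and holomorphic near $s_0$. We may perturb each $A_\ell$ by at most $e^{-n}$ to make it invertible. This changes $B_n$ and these functions by $o(1)$.

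Near $(s,w)=(s_0,0)$, consider

$$s=-c\Big(x+w-\int m_A(w+s)\,\mathrm d\nu\Big)^{-1}.\tag{4.2}$$

The $s$-derivative of the right side is the positive map $\mathcal T[\delta]=c^{-1}s_0\big(\int m_A\delta m_A\,\mathrm d\nu\big)s_0$. Differentiating (2.3) gives $(1-\mathcal T)[cS'(x)]=c^{-1}s_0^2\succ0$, and $S'(x)\succ0$. Hence $\mathcal T$ has spectral radius less than one. Thus (4.2) has a local holomorphic solution, with $\partial_ws=(1-\mathcal T)^{-1}[c^{-1}s_0^2+\mathcal T[I]]\succ0$ at $w=0$.

The empirical version of the right side of (4.2), with $(D/n,\nu_n)$, converges uniformly near $(s_0,0)$. By contraction, the empirical equation has a holomorphic solution $s_n(w)$ on a disc $|w|<\varrho$ independent of $n$. This solution is real for real $w$, and $s_n'(0)\succ0$. For small positive imaginary $w$ it therefore lies in $\mathfrak h$. At those points

$$\mathbf M(w)=\big((n/D)s_n\otimes I_D\big)\oplus\operatorname{diag}_\ell\big(-m_{A_\ell}(w+s_n)\big)$$

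solves the free equation for the real symmetric matrix $L=\mathcal L_1(xI,0)$. Since $\mathbf M$ is holomorphic on the disc and real on its diameter, $L_{\rm free}$ has no spectrum in $(-\varrho,\varrho)$.

Here $v=O(n^{-1/2})$ and $\|\sum_aL_a^2\|=O(1)$. Taking $t=n^{1/4}$ gives $\|L^{-1}\|\le2/\varrho$ eventually, almost surely. As $(B_n-x)^{-1}$ is a block of $L^{-1}$, a finite cover shows that $B_n$ eventually has no spectrum in a neighborhood of $\mathcal I$.

*Part (c).* The signal block of $(H-z)^{-1}$ is $(\widehat K(z)-z)^{-1}$, where $\widehat K(z)=T_n-C_n(B_n-z)^{-1}C_n^\top$. By (3.7), polarization and the law of large numbers, $\widehat K(z)\to K(z)$ at fixed nonreal $z$. The function $-\widehat K$ is Herglotz. By (4.1) and Vitali's theorem, the convergence is uniform on the closed disc with diameter $\mathcal I$.

The ordered eigenvalues of $\widehat K(x)-x$ and of $K(x)-x$ are strictly decreasing on $\mathcal I$. The numbers of roots, with multiplicity, thus equal the changes of inertia between the endpoints, and these eventually agree. The roots for $\widehat K$ are the eigenvalues of $H$ in $\mathcal I$.

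Finally, integrate over the circle with diameter $\mathcal I$. Near a root $x$, a Schur complement gives

$$(K(z)-z)^{-1}=(x-z)^{-1}U_x\big(U_x^\top(I-K'(x))U_x\big)^{-1}U_x^\top+O(1).$$

This proves the projector formula. □

**Remark 4.2** (The diagnostics of [1]). *When a teacher channel is invariant under $K$, part (c) gives the root and residue formulas proposed in [1, Section 5]. For a cubic teacher and a non-affine student, however, $A$ is unbounded below. By part (b) there is then no left edge from which an outlier could detach, at any fixed sample ratio.*

## 5 Polynomial-Link BBP Thresholds

The population Hessian is $\bar K\oplus(\bar A\otimes I_D)$, where $\bar A=\mathbb EA$ and $\bar K=\mathbb E[A\otimes\zeta\zeta^\top]$. We consider a population outlier on the left. Right outliers are covered by replacing $A$ with $-A$.

**Assumption 5.1** (Polynomial weight). *The map $A:\mathbb R^q\to\mathrm{Sym}_p$ is a polynomial of degree $r\ge1$. Its leading homogeneous part $A_*$ has a negative eigenvalue at some point. The polynomials $A_{ab}$, $a\le b$, are linearly independent, and $\det A\not\equiv0$. The number $\lambda<\lambda_{\min}(\bar A)$ is an eigenvalue of $\bar K$, of any multiplicity.*

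The independence and determinant conditions are automatic for $p=1$. Define

$$P_0=(\bar A-\lambda)^{-1},\qquad\kappa=\max_{\|\omega\|=1}\lambda_{\max}\big(-P_0^{1/2}A_*(\omega)P_0^{1/2}\big)>0.$$

The ratio $\alpha=n/d$ may now depend on $d$. Throughout this section, $\alpha\ge\alpha_0$ for a sufficiently large constant $\alpha_0=\alpha_0(A,\lambda)$, and

$$\frac{(\alpha/\kappa)^{2/r}}{2\log d}\longrightarrow\theta\in[0,\infty).\tag{5.1}$$

Thus $\alpha=d^{o(1)}$ and $c=D/n\sim1/\alpha$. A fixed ratio corresponds to $\theta=0$. "With high probability" means with probability tending to one.

The following heuristic, which is not used in the proofs, explains the exponents. A sample with $\|A_\ell\|\asymp\alpha$ creates eigenvalues near those of $\bar A+cA_\ell$. Near $\lambda$ these have spacing about $d^{\theta-1}$, and each is coupled to the signal with strength about $d^{-1/2}$. The signal should dissolve when the coupling exceeds the spacing. The same comparison governs the Rosenzweig–Porter model [12, 17].

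For real $P\succ0$ put

$$M_P(\zeta)=cP^{1/2}A(\zeta)P^{1/2},\qquad\Delta_P(\zeta)=\min_j\big|1+1/\lambda_j(M_P(\zeta))\big|.$$

For $\tau<1$, the event $\Delta_P\le\tau$ says that $M_P$ has an eigenvalue in $[-1/(1-\tau),-1/(1+\tau)]$.

**Lemma 5.2** (Probability of a resonant sample). *There is $\varepsilon_0>0$ with the following property. Let $\varepsilon_d\le\varepsilon_0$ and $\theta\varepsilon_d\to0$. Uniformly in $\|P-P_0\|\le\varepsilon_d$ and $0<\tau\le\varepsilon_d$,*

$$\mathbb P(\Delta_P\le\tau)\ge\tau d^{-\theta-o(1)}.\tag{5.2}$$

*If $\theta>0$, then also, for each fixed $a>0$,*

$$\mathbb P(\Delta_P\le\tau)\le\tau d^{-\theta+o(1)}+d^{-3},\qquad\mathbb P\big(\lambda_{\min}(M_{P_0})\le-a\big)=d^{-\theta a^{2/r}+o(1)}.\tag{5.3}$$

*Proof.* Write $\zeta=c^{-1/r}t\omega$, with $\omega$ uniform on the sphere and independent of $t>0$. Put $t_0=\kappa^{-1/r}$. By (5.1), the density of $t$ is $d^{-\theta(t/t_0)^2+o(1)}$ on compact subsets of $(0,\infty)$. The tail probabilities of $t$ have the same exponent. For bounded $t$,

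$$M_P=t^rP_0^{1/2}A_*(\omega)P_0^{1/2}+O(\|P-P_0\|+c^{1/r}),\qquad t\,\partial_tM_P=rM_P+O(c^{1/r}).\tag{5.4}$$

Fix a small $\beta>0$. The directions that come within $\beta$ of the maximum defining $\kappa$ have positive probability. In these directions, $\lambda_{\min}(M_P)$ equals $-1$ at some $t=t_0+O(\beta+\varepsilon_d+c^{1/r})$. This eigenvalue is Lipschitz in $t$, so $\Delta_P\le\tau$ on an adjacent interval of length $\tau/C$. Since $\theta(\varepsilon_d+c^{1/r})\to0$ and $\beta$ is arbitrary, (5.2) follows.

Let $\theta>0$, so that the errors in (5.4) vanish. Then $\lambda_{\min}(M_{P_0})\le-a$ requires $t\ge t_0a^{1/r}-o(1)$. In the directions just used, it holds on an interval of $t$ of length $\beta$ within $O(\beta)$ of $t_0a^{1/r}$. This proves the second statement in (5.3).

For the first, choose $T$ with $\mathbb P(t>T)\le d^{-3}$. The event $\Delta_P\le\tau$ requires $t\ge t_0-o(1)$. By (5.4), each ordered eigenvalue satisfies $t\lambda_j'=r\lambda_j+o(1)$ almost everywhere on $[0,T]$. Once below $-1/2$, it keeps decreasing at rate at least $r/(4T)$. For each $\omega$, the set $\{t\le T:\Delta_P\le\tau\}$ therefore has length $O(\tau)$. The density on this set is at most $d^{-\theta+o(1)}$. □

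Write $\langle\cdot\rangle$ for the sample average, and let $\mathcal B=\{\ell:\|A_\ell\|>\alpha^{1/4}\}$. With high probability, $\max_\ell\|\zeta_\ell\|^2\le C\log d$, and the averages of any fixed finite family of polynomials in $\zeta$ are within $1/\alpha$ of their means. Markov's inequality then gives, for fixed $j$,

$$\big\langle(1+\|\zeta\|)^j\mathbf 1_{\mathcal B}\big\rangle\le C_j\alpha^{-10}.\tag{5.5}$$

We work on these events.

**Lemma 5.3** (Dyson solution near a population outlier). *Put $\rho=\operatorname{tr}\Im S_n(z)$. With high probability, uniformly for $z\in\mathbb C_+$ with $|z-\lambda|\le2\alpha^{-1/4}$,*

$$\|K_n-\bar K\|\le\frac C\alpha,\qquad\Im S_n\succeq\frac{\eta+\rho/\alpha}{C}I,\qquad\frac{\rho}{C\alpha^2}I\preceq-\Im K_n\preceq C\rho\log d\;I.\tag{5.6}$$

*Moreover, $\rho\ge d^{-\theta-o(1)}$ if $\theta<1/2$, and $\rho\le C\eta+d^{-\theta+o(1)}$ if $0<\theta\le1/2$.*

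*Proof.* Write $S=S_n$, $Y=\Im S$, $m=m_A(cS)$ and $\Sigma=\langle m\rangle$. Let $\delta_0=(\lambda_{\min}(\bar A)-\lambda)/3$. Consider a point of the half-strip $|E-\lambda|\le\delta_0$ at which $\|\Sigma-\bar A\|\le\delta_0$. There $\|S\|\le C$ and $\|S^{-1}\|\le C(1+\eta)$. Outside $\mathcal B$,

$$\|m-A\|\le C\|A\|^2/\alpha.\tag{5.7}$$

We claim that

$$\langle\|m\|^2\rangle\le C\alpha^2.\tag{5.8}$$

If $\eta\ge1$, then (2.4) gives $Y\succeq I/(C\eta)$, while $\|S\|\le1/\eta$. A Neumann series when $c\|A\|\le\eta/2$, and (2.1) otherwise, give $\|m\|\le C\|A\|$. This proves (5.8) in that case.

Let $\eta\le1$. By linear independence of the entries, $\mathbb E(v^\top Aw)^2\ge1/C$ for all real unit vectors $v,w$. Diagonalizing $Y$ gives $\mathbb E[AYA]\succeq\rho I/C$. By (5.5) and (5.7), also $\langle mYm^*\rangle\succeq\rho I/C$. Equation (2.4) now gives the lower bound on $Y$ in (5.6). It also gives $c\operatorname{tr}\langle mYm^*\rangle\le C\rho$. These two bounds imply (5.8).

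Use (5.7) outside $\mathcal B$, and Cauchy–Schwarz with (5.5) and (5.8) on $\mathcal B$. This yields

$$\|\Sigma-\bar A\|+\|K_n-\bar K\|\le C/\alpha<\delta_0.$$

As $\eta\to\infty$ we have $\Sigma\to\langle A\rangle$. By connectedness, these estimates therefore hold on the whole half-strip.

Next, $-\Im K_n=c\langle mYm^*\otimes\zeta\zeta^\top\rangle$. Its upper bound follows from $\|\zeta_\ell\|^2\le C\log d$. Its lower bound follows from that on $Y$, from (5.7), and from $\mathbb E[A^2\otimes\zeta\zeta^\top]\succ0$. The last inequality holds because $A$ is almost surely invertible. This proves (5.6).

Now let $|z-\lambda|\le2\alpha^{-1/4}$ and $P=\Re S$. Then $\|P-P_0\|\le C\alpha^{-1/4}$, and

$$m^{-1}=cP^{1/2}\big(I+M_P^{-1}+iP^{-1/2}YP^{-1/2}\big)P^{1/2}.$$

The least singular value of the middle factor lies between $\max(\Delta_P-C\rho,\rho/(C\alpha))$ and $\Delta_P+C\rho$. Hence

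$$\frac{\alpha}{C(\Delta_P+\rho)}\le\|m\|\le\frac{C\alpha^2}{\Delta_P+\rho}.\tag{5.9}$$

With high probability, uniformly in $\|P-P_0\|\le C\alpha^{-1/4}$ and $d^{-1/2}\le\tau\le\alpha^{-1/4}$,

$$\begin{aligned}\langle\mathbf 1_{\Delta_P\le\tau}\rangle&\ge\tau d^{-\theta-o(1)}&&\text{if }\theta<1/2,\\\langle\mathbf 1_{\Delta_P\le\tau}\rangle&\le\tau d^{-\theta+o(1)}&&\text{if }0<\theta\le1/2.\end{aligned}\tag{5.10}$$

To see this, apply Lemma 5.2 and Chernoff's inequality for dyadic $\tau$ and for $P$ in a $d^{-1}$-net, noting that $n\tau d^{-\theta}\ge d^{1/2-\theta}$. Passing to the nearest net point moves the eigenvalues of each $M_P(\zeta_\ell)$ by at most $d^{-1+o(1)}\ll\tau$.

For the lower bound on $\rho$ we may assume $\rho\le\alpha^{-1/4}$. Take $\tau=\max(\rho,d^{-1/2})$. By (5.8)–(5.10), $C\ge d^{-\theta-o(1)}/\tau$. Since $\theta<1/2$, this forces $\rho=\tau\ge d^{-\theta-o(1)}$.

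For the upper bound, (2.4) gives $\rho\le C\eta+C\rho\langle\|m\|^2\rangle/\alpha$. Samples outside $\mathcal B$ contribute at most $C$ to the average. By (5.5) and (5.9), so do samples in $\mathcal B$ with $\Delta_P>\alpha^{-1/4}$. Absorbing these terms gives

$$\rho\le C\eta+C\alpha^3\rho\,\big\langle(\Delta_P+\rho)^{-2}\mathbf 1_{\Delta_P\le\alpha^{-1/4}}\big\rangle.$$

If $\rho\ge d^{-1/2}$, a dyadic decomposition and (5.10) bound the last term by $d^{-\theta+o(1)}$. If $\rho<d^{-1/2}$, there is nothing to prove. □

**Lemma 5.4** (Large samples). *With high probability, $\|T_n-\bar K\|+\|C_n\|\le C\alpha^{-1/2}$. Suppose that $\theta>0$. Let $\mathcal R\subset\mathcal B$ depend only on the $\zeta_\ell$, and let $H^{\mathcal R}$ be $H$ with the terms $\ell\in\mathcal R$ deleted. With high probability, there are orthonormal vectors $f_\ell\in\mathbb R^D$, $\ell\in\mathcal B$, such that*

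$$\Big\|H^{\mathcal R}-\bar K\oplus\Big(\bar A\otimes I_D+\sum_{\ell\in\mathcal B\setminus\mathcal R}cA_\ell\otimes f_\ell f_\ell^\top\Big)\Big\|=o(1).\tag{5.11}$$

*Proof.* Condition on the $\zeta_\ell$. The block $T_n$ is an average of polynomials. The block $C_n$ consists of a fixed number of isotropic Gaussian vectors in $\mathbb R^D$, with coordinate variance at most $C/n$. This proves the first claim. By (5.5), the same bound holds after the deletion.

For real coefficients $|a_\ell|\le\alpha^{1/4}$, Bernstein's inequality and a $1/4$-net of the sphere give, with high probability,

$$\Big\|\frac1n\sum_\ell a_\ell(\xi_\ell\xi_\ell^\top-I)\Big\|\le C\alpha^{1/4}\sqrt{D/n}=o(1).$$

Thus the samples outside $\mathcal B$ contribute $\bar A\otimes I+o(1)$ to the bulk block.

By (5.5), $|\mathcal B|=o(D)$. The matrix with columns $\xi_\ell/\sqrt D$, $\ell\in\mathcal B$, therefore has singular values $1+o(1)$. Let $f_\ell$ be the columns of its polar factor. Since $\theta>0$, we have $\max_\ell c\|A_\ell\|\le C$. Replacing the original columns by the $f_\ell$ thus costs $o(1)$ in norm. □

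Let $\mathcal J=[\lambda-\alpha^{-1/4},\lambda+\alpha^{-1/4}]$. Write $v_{\rm sig}$ for the signal component of $v$, and define

$$\Omega=\max\big\{\|v_{\rm sig}\|^2:\ v\text{ is a unit eigenvector of }H\text{ with eigenvalue in }\mathcal J\big\}.$$

If $u$ is a unit vector in $\ker(\bar K-\lambda)$, Lemma 5.4 gives $\|(H-\lambda)u\|^2\le C/\alpha$. Hence

$$\|\mathbf 1_{\mathcal J}(H)u\|^2\ge1-C\alpha^{-1/2}.\tag{5.12}$$

The window $\mathcal J$ therefore carries almost all the weight of the population eigenvector.

**Theorem 5.5** (Two thresholds and the overlap exponent). *Under Assumption 5.1 there is $\alpha_0$ such that, if $n/d\ge\alpha_0$ and (5.1) holds, then the following statements hold in probability.*

*(a) If $0\le\theta\le1/2$, then $\Omega=d^{2\theta-1+o(1)}$. In particular, $\Omega=d^{-1+o(1)}$ at every fixed ratio $n/d\ge\alpha_0$.*

*(b) If $\theta>1/2$, then $\Omega\to1$. Moreover, $H$ has a unit eigenvector at distance $o(1)$ from $\ker(\bar K-\lambda)$.*

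*(c) If $0<\theta<1$, then $H$ has $d^{1-\theta+o(1)}$ eigenvalues to the left of $\mathcal J$. If $\theta>1$, there is $\delta>0$ such that the eigenvalues of $H$ below $\lambda+\delta$ converge, with multiplicity, to the eigenvalues of $\bar K$ in $(-\infty,\lambda]$.*

Thus the informative eigenvector appears at $n=\kappa d(\log d)^{r/2}$, and its eigenvalue detaches at $n=\kappa d(2\log d)^{r/2}$.

*Proof.* Let $(\lambda_j,v_j)$ be an orthonormal eigensystem of $H$, and set

$$\Phi(z)=\sum_j\frac{\eta\,\|(v_j)_{\rm sig}\|^2}{|\lambda_j-z|^2}.$$

Condition on the $\zeta_\ell$, and apply Theorem 3.2 with $N=2n$ to an orthonormal basis of the signal space. Uniformly wherever $\psi=o(1)$, it gives

$$\Phi(z)=(1+o(1))\operatorname{tr}\Im(K_n(z)-z)^{-1}.\tag{5.13}$$

*Upper bound in (a).* The case $\theta=1/2$ is trivial. For $\theta<1/2$, take $E\in\mathcal J$ and $\eta=d^{\theta-1+\varepsilon}$, with $\varepsilon>0$ small. Lemma 5.3 gives $\psi^2\le d^{-\varepsilon+o(1)}$ and

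$$\|(K_n-z)^{-1}\|\le C\alpha^2/\rho\le d^{\theta+o(1)}.$$

A unit eigenvector with eigenvalue $E$ satisfies $\|v_{\rm sig}\|^2\le\eta\Phi(E+i\eta)$. Hence $\Omega\le d^{2\theta-1+\varepsilon+o(1)}$.

*Lower bound in (a).* For $\theta=0$, (5.12) gives $\Omega\ge1/(2pd)$. Let $0<\theta\le1/2$ and $\eta=d^{-\theta+\varepsilon}$, with $0<\varepsilon<\theta$. Then $\rho\le C\eta$ and $\psi\le C\log d/(\eta\sqrt d)=o(1)$.

One fixed ordered eigenvalue of $\Re K_n(E+i\eta)$ stays within $C/\alpha$ of $\lambda$ for all $E\in\mathcal J$. By the intermediate value theorem, it equals $E$ at some point with $|E-\lambda|\le C/\alpha$. At this point, (5.6) shows that $K_n-z$ has a singular value at most $C\eta\log d$. Therefore

$$\operatorname{tr}\Im(K_n-z)^{-1}\ge\eta\|(K_n-z)^{-1}\|^2\ge\frac1{C\eta\log^2d}.$$

Eigenvalues outside $\mathcal J$ contribute at most $C\alpha^{1/2}\eta=o(1)$ to $\Phi(z)$. By (3.6), those inside contribute at most

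$$\Omega\,\Im\operatorname{Tr}(H-z)^{-1}\le\Omega\Big(d\rho+\frac{C\log d}{\eta}\Big)\le C\Omega\,d\eta.$$

Comparison with (5.13) gives $\Omega\ge d^{2\theta-1-2\varepsilon-o(1)}$. Since $\varepsilon$ is arbitrary, (a) follows.

*Part (c).* For $a>0$, let $\mathcal R_a=\{\ell:\lambda_{\min}(M_{P_0}(\zeta_\ell))\le-a\}$. For large $d$ this is a subset of $\mathcal B$. The comparison matrix in (5.11) is the direct sum of $\bar K$, copies of $\bar A$, and the blocks

$$\bar A+cA_\ell=\lambda+P_0^{-1/2}\big(I+M_{P_0}(\zeta_\ell)\big)P_0^{-1/2}.$$

If $a>1$, each $\ell\in\mathcal R_a$ gives an eigenvalue a fixed distance below $\lambda$. If $a<1$, every block with $\ell\notin\mathcal R_a$ lies a fixed distance above $\lambda$.

For $\theta<1$ and $a$ near one, (5.3) gives $|\mathcal R_a|=d^{1-\theta a^{2/r}+o(1)}$ with high probability. Apply Weyl's inequality to (5.11) with $\mathcal R=\emptyset$, and let $a\to1$ from both sides. This proves the count. For $\theta>1$, choose $a<1$ with $\theta a^{2/r}>1$. Then $\mathcal R_a$ is empty with high probability, and Weyl's inequality proves the second claim.

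*Part (b).* Choose $a<1$ and $\varepsilon\in(0,1/8)$ with $\theta a^{2/r}>1/2+4\varepsilon$. Put $\mathcal R=\mathcal R_a$ and $\pi_d=\mathbb P(1\in\mathcal R)$. With high probability,

$$|\mathcal R|\le n\pi_d\log d\le d^{1/2-3\varepsilon}.$$

We first delete these samples. By (5.11) and the argument for (c), the eigenvalues of $H^{\mathcal R}$ in a small fixed neighborhood of $\lambda$ are all $\lambda+o(1)$. Their spectral projector $\mathcal P$ is within $o(1)$ of the projector onto $\ker(\bar K-\lambda)$. Choose one of these eigenpairs $(\lambda^\circ,v^\circ)$, and put

$$R=(H^{\mathcal R}+\mathcal P-\lambda^\circ)^{-1}.$$

Then $\|R\|\le C$, $Rv^\circ=v^\circ$, and $R\mathcal P=\mathcal PR=\mathcal P+o(1)$.

Let $P=D^{-1}\sum_iR_{ii}$ be the normalized partial trace over the bulk coordinates. By (5.11), $H^{\mathcal R}+\mathcal P-\bar A\otimes I_d$ is the sum of a matrix of rank $o(d)$ and one of norm $o(1)$. By the resolvent identity, $P\to P_0$. Choose a deterministic sequence $\varepsilon_d\to0$ with $\varepsilon_d\ge1/\log d$, such that $\|P-P_0\|\le\varepsilon_d$ with high probability.

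We now restore the deleted samples. Condition on $\mathcal R$ and on all samples outside it. The remaining $\xi_\ell$ are independent standard Gaussian vectors. Each remaining $\zeta_\ell$ is Gaussian conditioned on an event of probability $\pi_d$. By (5.3), for $\tau\le\varepsilon_d$, the expected number of $\ell\in\mathcal R$ with $\Delta_P(\zeta_\ell)\le\tau$ is at most

$$\tau d^{1-\theta+o(1)}+d^{-2+o(1)}.$$

With high probability, none of these distances is below $1/d$. A dyadic sum over $[1/d,\varepsilon_d]$ and Markov's inequality then give

$$\sum_{\ell\in\mathcal R}\Delta_P(\zeta_\ell)^{-1}\le d^{1/2-3\varepsilon+o(1)}.\tag{5.14}$$

Write $H=H^{\mathcal R}+V\mathcal A_{\mathcal R}V^\top$, where $V=I_p\otimes[x_\ell/\sqrt n]_{\ell\in\mathcal R}$ and $\mathcal A_{\mathcal R}$ has diagonal blocks $A_\ell$. By Gaussian tail bounds and the Hanson–Wright inequality, the following hold with high probability:

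- $\|V\|\le C$;
- every entry of $\mathcal E=V^\top RV-cP\otimes I$ has modulus at most $d^{-1/2+\varepsilon}$;
- every column of $\mathcal PV$ has norm at most $d^{-1/2+\varepsilon}$.

Let $\mathfrak m=\operatorname{diag}_{\ell\in\mathcal R}(A_\ell^{-1}+cP)^{-1}$, and let $|\cdot|_1$ denote the sum of the moduli of the entries. The blocks of $\mathfrak m$ have norm at most $C\alpha/\Delta_P(\zeta_\ell)$, so (5.14) gives $|\mathfrak m|_1\le d^{1/2-2\varepsilon}$. Consequently $|(\mathfrak m\mathcal E)^j\mathfrak m|_1\le d^{-j\varepsilon}|\mathfrak m|_1$, and

$$\mathcal M=(\mathcal A_{\mathcal R}^{-1}+V^\top RV)^{-1}=\sum_{j\ge0}(-\mathfrak m\mathcal E)^j\mathfrak m,\qquad|\mathcal M|_1\le2d^{1/2-2\varepsilon}.$$

By Woodbury's identity, $R'=(H+\mathcal P-\lambda^\circ)^{-1}$ exists and equals $R-RV\mathcal MV^\top R$. Thus

$$\|R'\|\le Cd^{1/2-2\varepsilon},\qquad\|(R'-R)\mathcal P\|\le Cd^{-\varepsilon},\qquad\|\mathcal P(R'-R)\mathcal P\|\le Cd^{-1/2}.\tag{5.15}$$

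The vector $w=R'v^\circ=v^\circ+o(1)$ satisfies

$$(H-\lambda^\circ)w=v^\circ-\mathcal Pw=-\mathcal P(R'-R)\mathcal Pv^\circ.$$

So $H$ has a unit eigenvector $v$ whose eigenvalue $\lambda'$ obeys $|\lambda'-\lambda^\circ|\le Cd^{-1/2}$. By (5.15),

$$v=R'\mathcal Pv+(\lambda'-\lambda^\circ)R'v=\mathcal Pv+o(1).$$

Hence $v$ is at distance $o(1)$ from $\ker(\bar K-\lambda)$.

Finally, the signal component of $Hv=\lambda'v$ and Lemma 5.4 give $\|(\bar K-\lambda')v_{\rm sig}\|\le C\alpha^{-1/2}$. Since $\lambda'\to\lambda$, it follows that $|\lambda'-\lambda|\le C\alpha^{-1/2}$. Therefore $\lambda'\in\mathcal J$ and $\Omega\to1$. □

**Quadratic specialization.** Let $\sigma(h)=\|h\|^2/p$ and $g(y)=y^\top\Lambda y$, where $\Lambda$ is diagonal with largest entry $\Lambda_1>0$. Suppose that $W^\top\Theta=0$. Then

$$A=A_*=\frac4{p^2}hh^\top+\frac2p\Big(\frac{\|h\|^2}{p}-y^\top\Lambda y\Big)I_p.$$

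Its entries are linearly independent, and it is invertible at $h=0$, $y=e_1$. The first teacher channel is invariant under $\bar K$, which acts on it as $\bar A-4\Lambda_1/p$. Assumption 5.1 thus holds with $\lambda=\lambda_{\min}(\bar A)-4\Lambda_1/p$.

On the unit sphere, $-A_*\preceq(2\Lambda_1/p)I$, with equality at $h=0$, $y=e_1$. Since $\|P_0\|=p/(4\Lambda_1)$,

$$\kappa=\frac12,\qquad\theta=\lim\frac{n}{d\log d}.$$

The thresholds are $\frac12d\log d$ and $d\log d$, independently of $p$, $k$, $\Lambda$ and $W^\top W$.

**Cubic specialization.** Let $p=k=1$, $\sigma(h)=h^3-3h$ and $g(y)=\beta(y^3-3y)$, with $\beta>0$. Let $W$ and $\Theta$ be unit vectors with overlap $b\in(0,1)$. Then $A_*=15h^4-6\beta hy^3$ takes negative values. For the unit signal vector $e\perp W$, Gaussian integration by parts gives

$$e^\top\bar Ke-\bar A=\mathbb E\,\partial_e^2A=-36\beta b(1-b^2)<0.$$

Theorem 5.5 therefore applies with $r=4$ and $\lambda=\lambda_{\min}(\bar K)$. The thresholds are $\kappa d\log^2d$ and $4\kappa d\log^2d$. At a large fixed sample ratio, an overlap of order one near $\lambda$, of the kind reported in the cubic experiment of [1], cannot persist as $d\to\infty$.

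## 6 Scope and Open Problems

Theorem 3.2 supplies an anisotropic local law for the complete Hessian, and Theorem 4.1 removes the truncation in every spectral gap. Theorem 5.5 describes the case in which polynomial tails close the left gap. All of these statements concern Gaussian covariates and a Hessian computed on samples independent of $W$. No numerical evidence is used.

Four questions remain open. First, we do not describe the critical windows. At $\theta=1/2$ we obtain only $\Omega=d^{-o(1)}$, and at $\theta=1$ we do not decide whether the eigenvalue is isolated. Second, the overlap exponent is proved for $n/d\ge\alpha_0$, whereas the absence of a left edge holds at every fixed ratio. Third, if $A_*\succeq0$ but $A$ is unbounded below, lower-order terms determine the tail and Assumption 5.1 does not apply. Fourth, the corresponding thresholds for the Hessian on the training sample, along a data-dependent trajectory, are not addressed here.

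## References

[1] J. H. Aiad, *General-Link Gaussian Multi-Index Models: Gradient and Weight Spectra, Hermite Dynamics, and Block-Wishart Hessians*, preprint, July 2026.

[2] J. Alt, L. Erdős, T. Krüger, and Y. Nemish, *Location of the spectrum of Kronecker random matrices*, arXiv:1706.08343.

[3] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, *Matrix concentration inequalities and free probability*, Inventiones Mathematicae 234 (2023); arXiv:2108.06312.

[4] G. Ben Arous, R. Gheissari, J. Huang, and A. Jagannath, *Local geometry of high-dimensional mixture models: effective spectral theory and dynamical transitions*, arXiv:2502.15655.

[5] Y. Chen and E. J. Candès, *Solving random quadratic systems of equations is nearly as easy as solving linear systems*, Communications on Pure and Applied Mathematics 70 (2017).

[6] G. Cipolloni and B. Landon, *Maximum of the characteristic polynomial of i.i.d. matrices*, arXiv:2405.05045.

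[7] C. J. Earle and R. S. Hamilton, *A fixed point theorem for holomorphic mappings*, Proceedings of Symposia in Pure Mathematics 16 (1970).

[8] U. Haagerup and S. Thorbjørnsen, *A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group*, Annals of Mathematics 162 (2005).

[9] J. W. Helton, R. Rashidi Far, and R. Speicher, *Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints*, International Mathematics Research Notices (2007).

[10] J. Huang and B. Landon, *Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials*, Probability Theory and Related Fields 175 (2019).

[11] A. Knowles and J. Yin, *Anisotropic local laws for random matrices*, arXiv:1410.3516.

[12] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas, and M. Amini, *A random matrix model with localization and ergodic transitions*, New Journal of Physics 17 (2015).

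[13] F. Krzakala, P. Mergny, and V. Piccolo, *Spectral phase transitions in Gaussian multi-index models*, arXiv:2608.12183.

[14] Z. Liao and M. W. Mahoney, *Hessian eigenspectra of more realistic nonlinear models*, arXiv:2103.01519.

[15] R. Ma and T. Misiakiewicz, *The anisotropic local law for sample covariance matrices under quadratic-form concentration*, arXiv:2609.09440.

[16] A. Montanari and B. Saeed, *Variational formulas for the spectrum of block Wishart matrices*, arXiv:2606.27774.

[17] P. von Soosten and S. Warzel, *Non-ergodic delocalization in the Rosenzweig–Porter model*, Letters in Mathematical Physics 109 (2019).
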